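# A UNIVERSAL APPROXIMATION FOR MAXIMA OF SELF-NORMALIZED SUMS UNDER UNRESTRICTED DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Under marginal moment bounds and unrestricted dependence, maxima of self-normalized sums need not be approximately Gaussian, even in polynomial dimension. We identify the law that replaces the Gaussian one. Keep the $\lceil\log(np)\rceil$ largest observations of each coordinate, and replace all the others by one independent Gaussian vector with the population covariance. With bounded marginal moments of order $r>2$, this changes rectangle probabilities by $o(1)$ whenever $\log p=o(n^{(r-2)/(3r-2)})$. A Cramér-type relative bound also holds. The dimension range is sharp for this approximation, and the error rate is sharp up to one logarithmic factor. The law of the maximum cannot be estimated consistently. Nevertheless, flipping the signs of all but the retained observations gives asymptotically exact simultaneous Student intervals throughout the range. No envelope moment, correlation gap or symmetry is required.

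*MSC2020 subject classifications.* Primary 60F05; secondary 62E17, 62G09, 60F10.

*Keywords and phrases.* Self-normalization, high dimension, marginal moments, decoupling, simultaneous inference.

## 1. Introduction

Let $X_1,\ldots,X_n$, $n\ge2$, be iid centered vectors in $\mathbb R^p$ whose covariance matrix $R$ has unit diagonal. Our only further assumption is that, for some $r>2$,

$$\max_{j\le p}\mathbb E|X_{1j}|^r\le B^r. \tag{1.1}$$

With $0/0=0$, put

$$S_j=\sum_iX_{ij},\qquad V_j^2=\sum_iX_{ij}^2,\qquad U_j=S_j/V_j,\qquad M=\max_jU_j .$$

Let $Z\sim N(0,R)$ be independent of the data, and let $H=\max_jZ_j$. A superscript "abs" denotes the corresponding maximum of absolute values, and $d_{\rm K}$ is the Kolmogorov distance. The Student statistic of column $j$ is $f_n(U_j)$, where $f_n(u)=u\sqrt{(n-1)/(n-u^2)}$ is increasing. Rectangle probabilities for Student statistics are therefore rectangle probabilities for $U$.

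Qiu, Chen and Shao (2025, Remark 2.4) conjectured that (1.1) makes the tails of $M$ and $H$ equivalent for every $R$. Wu (2026) disproved this with an example in which $H\Rightarrow G\sim N(0,1)$ but $M\Rightarrow\max\{G,1\}$.

Later work has determined when the Gaussian law can be kept. Su and Zhao (2026) show that, for unrestricted $R$, the worst-case Gaussian error over rectangles vanishes if and only if $p=o(n^{r/2-1})$. They also find how large a gap between the correlations and one is needed in higher dimension. Chernozhukov and Chetverikov (2026) prove the conjecture under a fixed gap. They treat unrestricted $R$ when the envelope moment $\mathbb E\max_j|X_{1j}|^r$ is bounded; see also Chang et al. (2025). Another remedy is to replace the Student statistic by a robust one (Liu and Lopes, 2024; Resende, 2024).

Two questions remain in the setting of the counterexample. What is the distribution of $M$ when it is not Gaussian? Can $M$ still be calibrated from the data? We answer both.

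For an integer $k\le n$, let $I_j$ be the set of rows carrying the $k$ largest values of $|X_{ij}|$, with ties broken by row index. Define

$$\widetilde U_j=\frac{\sqrt n\,Z_j+\sum_{i\in I_j}X_{ij}}{\big(n+\sum_{i\in I_j}X_{ij}^2\big)^{1/2}},\qquad \widetilde M=\max_j\widetilde U_j,\qquad \varepsilon=\frac{B\,k^{3/2-1/r}}{n^{1/2-1/r}}. \tag{1.2}$$

For $k\ge\log(np)$, we prove that rectangle probabilities of $U$ and $\widetilde U$ differ by at most $C\varepsilon\log(2+1/\varepsilon)$. With three moments, this covers $\log p=o(n^{1/7})$, whereas Gaussian approximation requires $p=o(\sqrt n)$. The same decomposition leads to an asymptotically exact resampling method that needs no knowledge of $r$, $B$ or $R$.

For one coordinate, splitting a sum into a Gaussian middle and independent extremes is classical (Csörgő, Haeusler and Mason, 1988). Hall and Wang (2004) quantify the effect of a large observation on Student's statistic. In high dimension, however, every row may be extreme in some column, and the extremes may determine the entire sample. They are then far from independent of the remaining observations. Our argument shows that a maximum cannot detect this dependence, because the maximizing column has extremes in only a few rows.

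Section 2 proves the decoupling inequalities. Section 3 gives the approximation and a lower bound, and Section 4 treats calibration. The letters $C,c$ denote positive absolute constants, and vector inequalities are coordinatewise. In asymptotic statements $n\to\infty$, and the dimension and the law may vary with $n$.

## 2. A bulk–outlier decomposition

Throughout this section we assume

$$\log n\le k\le n,\qquad \log p\le4k,\qquad \varepsilon\le c_0, \tag{2.1}$$

where $c_0$ is a sufficiently small absolute constant. Since $\varepsilon\ge k^{3/2}/\sqrt n$, both $n$ and $k$ are large, and $k/n\le\varepsilon$.

We use two known inequalities. Let $T$ be a sum of independent centered vectors in $\mathbb R^p$ whose entries are bounded by $b$. Suppose $T$ has unit coordinate variances, and let $Z_T$ be centered Gaussian with the same covariance. Theorem 1 of Chernozhukov, Chetverikov, Kato and Koike (2026) gives

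$$\sup_x|\mathbb P(T\le x)-\mathbb P(Z_T\le x)|\le Cb\log^{3/2}(ep). \tag{2.2}$$

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) gives, for $x\in\mathbb R^p$ and $t>0$,

$$\mathbb P(Z\le x+t\mathbf 1)-\mathbb P(Z\le x)\le t(\sqrt{2\log p}+2)\le Ct\sqrt k. \tag{2.3}$$

Set $y_{ij}=X_{ij}/\sqrt n$ and $\delta=e^4B(n/k)^{1/r}/\sqrt n$, so that $\delta k^{3/2}=e^4\varepsilon$. Say that row $i$ *marks* column $j$ if $|y_{ij}|>\delta$. Define

$$(\xi_{ij},\eta_{ij})=\begin{cases}(-\delta,\ y_{ij}),&\text{if $i$ marks $j$},\\ (y_{ij},\ 0),&\text{otherwise},\end{cases}$$

$$W=\sum_i\xi_i,\qquad J_j=\sum_i\eta_{ij},\qquad Q_j=\sum_i\eta_{ij}^2 .$$

Assigning the value $-\delta$ to marked entries will be essential in Lemma 2.3. By (1.1),

$$n\,\mathbb E\big[|y_{1j}|^a1\{|y_{1j}|>\delta\}\big]\le e^{-8}k\delta^a,\qquad a=0,1,2. \tag{2.4}$$

Thus, with $q=e^{-8}k/n$, the pairs $(\xi_i,\eta_i)$ are iid and satisfy

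$$|\xi_{ij}|\le\delta,\qquad \mathbb P(\eta_{ij}\ne0)\le q,\qquad \xi_{ij}=-\delta\ \text{ if }\eta_{ij}\ne0. \tag{2.5}$$

Let $K$ be the largest number of marks in a column. For integers $l\ge k$, we have $\mathbb P(K\ge l)\le p(enq/l)^l\le e^{-3l}$. Hence

$$\mathbb P(K>k)\le n^{-3},\qquad \mathbb EK^m\le(Ck)^m\quad(1\le m\le k). \tag{2.6}$$

LEMMA 2.1 (The bulk). *We have $\sup_x|\mathbb P(W\le x)-\mathbb P(Z\le x)|\le C\varepsilon$.*

PROOF. Since $|\xi_{ij}-y_{ij}|\le2|\eta_{ij}|$, (2.4) gives $|\mathbb EW_j|\le\delta k$. Let $(Z,Z^\circ)$ be centered Gaussian with the covariance of $(\sum_iy_i,W)$. Then $\operatorname{Var}(Z_j-Z_j^\circ)\le\delta^2k$. Consequently $\operatorname{Var}Z^\circ_j\ge1/4$ and

$$\mathbb P(\|Z-Z^\circ\|_\infty>4\delta k)\le2pe^{-8k}\le1/n.$$

After coordinatewise rescaling, (2.2) compares $W-\mathbb EW$ with $Z^\circ$, with $b=4\delta$. Inequality (2.3) removes the remaining shifts of order $\delta k$. □

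Write $\omega_j=\sqrt{1+Q_j}$ and $\Psi_j(w)=(w_j+J_j)/\omega_j$ for $w\in\mathbb R^p$.

LEMMA 2.2 (The denominators). *With probability at least $1-C/n$, there are vectors $\rho,\tilde\rho$ with entries bounded by $C\delta k$ such that $U_j=\Psi_j(W+\rho)$ and $\widetilde U_j=\Psi_j(Z+\tilde\rho)$ for all $j$.*

PROOF. Bernstein's inequality, the Gaussian tail bound, (2.4) and (2.6) show that, with the stated probability,

$$K\le k,\qquad \|W\|_\infty+\|Z\|_\infty\le C\sqrt k,\qquad \max_j|V_j^2/n-\omega_j^2|\le C\delta\sqrt k. \tag{2.7}$$

For the last bound, note that the unmarked squares $y_{ij}^21\{|y_{ij}|\le\delta\}$ are at most $\delta^2$. Their sum has variance at most $\delta^2$ and mean within $\delta^2k$ of one.

On $\{K\le k\}$, Cauchy–Schwarz gives $|J_j|\le\sqrt k\,\omega_j$. Suppose $|w_j|\le C\sqrt k$, $|a|\le C\delta k$ and $|b|\le C\delta\sqrt k$. Then

$$u:=\frac{w_j+J_j+a}{\omega_j+b}=\frac{w_j+J_j+(a-bu)}{\omega_j},\qquad u=O(\sqrt k),\qquad a-bu=O(\delta k). \tag{2.8}$$

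For $U_j$, apply this with $w=W$, $0\le a\le\delta k$ and $b=V_j/\sqrt n-\omega_j$. For $\widetilde U_j$, take $w=Z$. The set $I_j$ contains every row that marks $j$, so $|a|\le\delta k$ and $0\le b\le\delta^2k\le\delta\sqrt k$. □

We now separate $W$ from the marks. Let $\xi_1',\ldots,\xi_n'$ be iid copies of $\xi_1$, independent of everything else, with sum $W'$. Let $\theta$ be any measurable function of $\eta_1,\ldots,\eta_n$, and let $\theta^{(i)}$ be its value when $\eta_i$ is set to zero. For arbitrary real measurable functions $\varphi_j$, put

$$\Gamma(w)=\max_j\{w_j+\varphi_j(J_j,Q_j,\theta)\},\qquad \kappa=\sum_i\mathbb P(\theta\ne\theta^{(i)}).$$

The parameter $\theta$ is needed only for the random thresholds of Section 4.

The next proof uses a randomized Lindeberg interpolation, in the spirit of Deng and Zhang (2020). Its count of influential rows resembles the sampling lemma of Gärtner and Welzl (2001).

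LEMMA 2.3 (Decoupling). *Let $(\xi_i,\eta_i)$ be any iid pairs satisfying (2.5), in any dimension, with marks at the nonzero $\eta_{ij}$. If $g$ is bounded, nondecreasing and $h^{-1}$-Lipschitz, then*

$$|\mathbb Eg(\Gamma(W))-\mathbb Eg(\Gamma(W'))|\le\frac{8\delta}{h}(\mathbb EK+nq+\kappa).$$

PROOF. We consider two orderings: $(u_i,v_i)=(\xi_i,\xi_i')$ for all $i$, or $(u_i,v_i)=(\xi_i',\xi_i)$ for all $i$. In either case set

$$(a_{ij},b_{ij})=\begin{cases}(-\delta,\ \delta),&\text{if $i$ marks $j$},\\(u_{ij},\ v_{ij}),&\text{otherwise.}\end{cases}$$

Using independent coins, let $\zeta_i=a_i$ with probability $s$ and $\zeta_i=b_i$ otherwise. Put $\Gamma_s=\Gamma(\sum_i\zeta_i)$. Let $\Gamma^{i,a}$ and $\Gamma^{i,b}$ be its values when $\zeta_i$ is forced to equal $a_i$ and $b_i$, respectively.

Delete row $i$ and define

$$T_j^{(i)}=\sum_{l\ne i}\zeta_{lj}+\varphi_j(J_j-\eta_{ij},Q_j-\eta_{ij}^2,\theta^{(i)}),\qquad A_i(w)=\max_j(T^{(i)}_j+w_j).$$

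The vector $T^{(i)}$ is independent of $(\xi_i,\eta_i,\xi_i')$, so $A_i(u_i)$ and $A_i(v_i)$ have the same law. Therefore

$$\frac{d}{ds}\mathbb Eg(\Gamma_s)=\sum_i\mathbb ED_i,\qquad D_i=g(\Gamma^{i,a})-g(\Gamma^{i,b})-g(A_i(u_i))+g(A_i(v_i)). \tag{2.9}$$

Always $|D_i|\le4\delta/h$.

Let $\mathcal E_i$ be the event that $\theta=\theta^{(i)}$ and that row $i$ marks neither the first maximizer $j_0$ of $T^{(i)}$ nor the first maximizer of $T^{(i)}+\xi_i'$. Both indices are independent of $\eta_i$, so

$$\sum_i\mathbb P(\mathcal E_i^c)\le2nq+\kappa.$$

On $\mathcal E_i$, the maximum $A_i(\xi_i')$ is attained at a column not marked by $i$. The same is true of $A_i(\xi_i)$, because every column $j$ marked by $i$ satisfies

$$T^{(i)}_j+\xi_{ij}=T_j^{(i)}-\delta\le T^{(i)}_{j_0}+\xi_{ij_0}.$$

Let $\Xi_i$ be the maximum of $\sum_{l\ne i}\zeta_{lj}+\varphi_j(J_j,Q_j,\theta)$ over the columns marked by $i$, with $\max\emptyset=-\infty$. On $\mathcal E_i$ we obtain

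$$\Gamma^{i,a}=\max\{A_i(u_i),\Xi_i-\delta\},\qquad \Gamma^{i,b}=\max\{A_i(v_i),\Xi_i+\delta\}.$$

If $\Xi_i-\delta\le A_i(u_i)$, then $D_i=g(A_i(v_i))-g(\Gamma^{i,b})\le0$. Otherwise we also have $\Xi_i+\delta>A_i(u_i)+2\delta\ge A_i(v_i)$. In that case, whichever value $\zeta_i$ takes, the event

$$\mathcal P_i=\{\text{row $i$ marks every column attaining }\Gamma_s\}$$

occurs. We have shown that

$$D_i\le\frac{4\delta}h\,1_{\mathcal P_i\cup\mathcal E_i^c}.\tag{2.10}$$

Since no column has more than $K$ marks, $\sum_i1_{\mathcal P_i}\le K$. The derivative in (2.9) is thus at most $4\delta(\mathbb EK+2nq+\kappa)/h$.

Finally, $\Gamma_1$ and $\Gamma_0$ are within $2\delta K$ of $\Gamma(\sum u_i)$ and $\Gamma(\sum v_i)$, respectively. Integrating over $s$ for both orderings proves the lemma. □

Smoothing an indicator in Lemma 2.3 gives an error of order $\sqrt\varepsilon$. To remove the square root, we show that few rows can move the maximum across a given level. The moment argument is related to that of Clarkson and Shor (1989).

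LEMMA 2.4 (Decoupling in Kolmogorov distance). *If the $\varphi_j$ do not depend on $\theta$, then*

$$d_{\rm K}(\Gamma(W),\Gamma(Z))\le C\varepsilon\log(1/\varepsilon).$$

PROOF. Take $\theta$ constant and keep the preceding notation. Let $W_s$ be the sum in which each row contributes $\xi_i$ with probability $s$ and $\xi'_i$ otherwise. Depending on the ordering, $\Gamma_s$ can be coupled within $2\delta K$ of $\Gamma(W_s)$ or $\Gamma(W_{1-s})$. Put

$$\Delta=\sup_sd_{\rm K}(\Gamma(W_s),\Gamma(Z)),\qquad m=\lceil\log(1/\varepsilon)\rceil,\qquad h=C_1\delta km,\qquad\Lambda=\Delta+h\sqrt k .$$

The constant $C_1\ge2$ is chosen last, and the constants $C$ below do not depend on it. Note that $m\le k$ and $\Lambda\ge\varepsilon$. By (2.3), the distribution function of $\Gamma(Z)$ is $C\sqrt k$-Lipschitz.

Let $g$ equal $0$ below $t$, equal $1$ above $t+h$, and be linear in between. We claim that, for both orderings and all $s,t$,

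$$\frac d{ds}\mathbb Eg(\Gamma_s)\le C\Lambda/C_1. \tag{2.11}$$

By shifting the $\varphi_j$, we may take $t=0$ in proving this.

*Step 1: Localization.* Write $\Gamma^{(i)}=\max_jT^{(i)}_j$. If $\Gamma_s>\Gamma^{(i)}+\delta$, then $\mathcal P_i$ occurs. If $\Gamma_s<\Gamma^{(i)}-\delta$, then $\mathcal E_i$ fails. Moreover, $\mathbb P(\mathcal P_i)\le\mathbb EK/n$ by symmetry, and $\mathbb P(\mathcal E_i^c\mid T^{(i)})\le2q$. These facts, (2.6) and the definition of $\Delta$ give

$$\mathbb P(|\Gamma_s|\le5h)\le C\Lambda,\qquad\mathbb P(|\Gamma^{(i)}|\le4h)\le C\Lambda. \tag{2.12}$$

Suppose $D_i>0$. Then $\mathcal P_i\cup\mathcal E_i^c$ occurs, and at least one of $\Gamma_s,\Gamma^{(i)}$ lies in $[-2h,2h]$. Unless the other exceeds $4h$, one of the events

$$\mathcal P_i\cap\{|\Gamma_s|\le4h\},\qquad \mathcal E_i^c\cap\{|\Gamma^{(i)}|\le4h\}$$

occurs. This is immediate if both values lie in $[-4h,4h]$, and it follows from the two implications above if one lies below $-4h$. By (2.6) and (2.12), the probabilities of these events sum over $i$ to at most $Ck\Lambda$. The remaining possibilities are

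$$\mathcal C_i^+=\{|\Gamma^{(i)}|\le2h,\ \Gamma_s>4h\},\qquad \mathcal C_i^-=\{|\Gamma_s|\le2h,\ \Gamma^{(i)}>4h\}.$$

*Step 2: Three counting facts.* From here on, a row is one of the iid pairs $(\zeta_i,\eta_i)$. For any collection of rows, the *value* of column $j$ is $\sum\zeta_{ij}+\varphi_j(\sum\eta_{ij},\sum\eta_{ij}^2)$. Adding or deleting at most $m$ rows that do not mark $j$ changes this value by at most $m\delta\le h$.

A set of rows is a *minimal cover* of a set $\mathcal J$ of columns if together they mark every column of $\mathcal J$, and no proper subset does. A minimal cover can be listed by repeatedly taking the first uncovered column and choosing a row of the cover that marks it. This gives the first two facts.

(a) If each column has at most $K'$ marks, there are at most $(K')^m$ minimal covers of size $m$.

(b) For fixed $\mathcal J$, the probability that $m$ independent rows form a minimal cover is at most $m!\,q^m$.

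For the third fact, consider iid draws of a row together with an attached column. A *conflict* occurs when one draw marks the column attached to another.

(c) If each ordered pair of draws has conflict probability at most $1/(8m)$, then $m$ draws are free of conflicts with probability at least $4^{-m}$.

Indeed, $2m$ draws have at most $m$ conflicts with probability at least $1/2$, by Markov's inequality. They then contain $m$ draws free of conflicts. A union bound and $2\binom{2m}m\le4^m$ give (c).

*Step 3: Upward crossings.* Let $N^+=n\,\mathbb P(\mathcal C_1^+\mid\text{rows }2,\ldots,n)$. Condition on these rows, and suppose $N^+\ge8mk$. Add $m$ independent new rows to them.

With probability $(N^+/n)^m$, each new row, if added alone, lifts some column above $4h$. Attach the first such column to the row; the row necessarily marks it. Given this event, the new rows are iid, and each marks any fixed column with probability at most $nq/N^+\le1/(8m)$. Hence (c) applies.

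In the absence of conflicts, the attached columns have values above $3h$ in the enlarged array. Columns marked by no new row have values at most $3h$. The new rows therefore form a minimal cover of the columns with value above $3h$. This set of columns is a symmetric function of all $n-1+m$ rows. Exchangeability, (a) and (2.6) yield

$$\mathbb E\big[(N^+)^m;N^+\ge8mk\big]\le\frac{(4n)^m\,\mathbb E(K+m)^m}{\binom{n-1+m}{m}}\le(C_2mk)^m \tag{2.13}$$

for an absolute constant $C_2\ge8$.

*Step 4: Downward crossings.* Let $N^-=1\{K\le k\}\sum_i1_{\mathcal C_i^-}$. To each row counted in $N^-$, attach a column whose value exceeds $4h$ after that row is deleted. The row marks this column. Draw $m$ of these rows uniformly with replacement. The conflict probability is at most $k/N^-$.

If $N^-\ge8mk$, then (c) provides at least $(N^-/4)^m$ ordered tuples free of conflicts. The rows of such a tuple are distinct. They form a minimal cover of the columns whose values exceed $3h$ after the whole tuple is deleted. For a fixed tuple, this set of columns is independent of the deleted rows. By (b),

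$$\mathbb E\big[(N^-)^m;N^-\ge8mk\big]\le4^mn^mm!\,q^m\le(C_2mk)^m. \tag{2.14}$$

*Step 5: Conclusion.* By (2.12), $\mathbb P(N^\pm>0)\le C\Lambda$. Splitting at $a=eC_2mk$ and using (2.13)–(2.14), we obtain

$$\mathbb EN^\pm\le Ca\Lambda+ae^{-m}\le Cmk\Lambda.$$

Together with Step 1 and (2.6), this gives $\sum_i\mathbb P(D_i>0)\le Cmk\Lambda$. Since $D_i\le4\delta/h$, (2.11) follows.

Integrate (2.11) over $[0,s]$ for the first ordering. Because $2\delta k\le h$,

$$\mathbb P(\Gamma(W_s)>t+2h)\le\mathbb P(\Gamma(W_0)>t-h)+C\Lambda/C_1+2/n.$$

Integration over $[1-s,1]$ for the second ordering gives the same inequality with $W_s$ and $W_0$ interchanged. Now $W_0=W'$ is independent of the marks, so Lemma 2.1 gives $d_{\rm K}(\Gamma(W_0),\Gamma(Z))\le C\varepsilon$. It follows that

$$\Delta\le Ch\sqrt k+C\Delta/C_1.$$

Choose $C_1$ large enough to absorb the last term. Since $W_1=W$ and $h\sqrt k=e^4C_1m\varepsilon$, the proof is complete. □

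## 3. The approximation and its sharpness

### 3.1. *Unrestricted dependence.*

THEOREM 3.1. *Assume (1.1) and $\log(np)\le k\le n$. For every correlation matrix $R$,*

$$\boxed{\ \sup_A\big|\mathbb P(U\in A)-\mathbb P(\widetilde U\in A)\big|\le C\varepsilon\log(2+1/\varepsilon),\ } \tag{3.1}$$

*where $A$ ranges over the rectangles in $\mathbb R^p$. The same bound holds between the vectors $(S_j/\sqrt n)_j$ and $(Z_j+n^{-1/2}\sum_{i\in I_j}X_{ij})_j$. If $\varepsilon\le c$, then also*

$$\sup_{0\le x\le\sqrt k}\left|\frac{\mathbb P(M>x)}{\mathbb P(\widetilde M>x)}-1\right|\le C\varepsilon\log(1/\varepsilon), \tag{3.2}$$

*and likewise for absolute maxima.*

PROOF. We prove (3.1) under the weaker conditions $\log n\le k\le n$ and $\log(2p)\le4k$. It is trivial unless $\varepsilon\le c_0$. After appending the negatives of all columns and taking monotone limits, it suffices to consider $A=\{u:u\le x\}$ with $x$ finite.

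Take $\varphi_j=J_j-x_j\omega_j$. On the event of Lemma 2.2,

$$\{\Gamma(W)\le-C\delta k\}\subset\{U\le x\}\subset\{\Gamma(W)\le C\delta k\}.$$

The same inclusions hold with $(Z,\widetilde U)$ in place of $(W,U)$. Lemma 2.4 and (2.3) now give (3.1). For ordinary sums, use $\varphi_j=J_j-x_j$; only the numerator bounds in Lemma 2.2 are needed.

For (3.2), put $\widetilde J_j=\sum_{i\in I_j}y_{ij}$ and $\widetilde Q_j=\sum_{i\in I_j}y_{ij}^2$. By (2.4),

$$\mathbb E|\widetilde J_j|\le2\delta k,\qquad\mathbb E\widetilde Q_j\le2\delta^2k. \tag{3.3}$$

Thus $|\widetilde J_1|+\sqrt k\,\widetilde Q_1\le1$ with probability at least $1/2$. Writing $\overline\Phi$ for the standard normal tail, we find that for $0\le x\le\sqrt k$,

$$\pi:=\mathbb P(\widetilde M>x)\ge\tfrac12\overline\Phi(\sqrt k+1)\ge e^{-k}.$$

We now use the replication device of Chernozhukov and Chetverikov (2026). Place $N=\lfloor1/\pi\rfloor$ independent copies of the data side by side. Condition (1.1) is unchanged and $\log(2pN)\le4k$. With $\pi'=\mathbb P(M>x)$, the bound already proved gives

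$$\gamma:=|(1-\pi')^N-(1-\pi)^N|\le C\varepsilon\log(1/\varepsilon).$$

Their Lemma 2.1 states that $\gamma\le1/8$ implies $|\pi'/\pi-1|\le16\gamma$. This proves (3.2), and the argument for absolute maxima is identical. □

For fixed $r$ and $B$, we have $\varepsilon\to0$ exactly when $k=o(n^{(r-2)/(3r-2)})$. All examples of Wu (2026) lie in this range with $k=\lceil\log(np)\rceil$. In his triangular arrays, $\widetilde U_j$ is close to $Z_j$ in a column without rare observations, and close to $\sqrt l$ in a column with $l$ of them. This accounts for the limit $\max\{G,1\}$.

The theorem also tells us, for each individual sequence of laws, whether Gaussian approximation holds and in which direction it can fail.

COROLLARY 3.2. *In the setting of Theorem 3.1, suppose $\varepsilon\to0$. Then $\sup_x\mathbb P(\widetilde M\le x<H)\to0$, and uniformly in $x$,*

$$\mathbb P(M>x)=\mathbb P(H>x)+\mathbb P(H\le x<\widetilde M)+o(1).$$

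*In particular, $d_{\rm K}(M,H)\to0$ if and only if $\sup_x\mathbb P(H\le x<\widetilde M)\to0$. The same holds for absolute maxima.*

PROOF. We have $|\widetilde U_j-Z_j|\le|\widetilde J_j|+|Z_j|\widetilde Q_j$. Apply this at the first maximizer of $Z$, which is independent of the data. Then (3.3) gives $\mathbb E(H-\widetilde M)_+\le C\delta k$. By Markov's inequality and (2.3),

$$\mathbb P(\widetilde M\le x<H)\le C\delta k/u+Cu\sqrt k,$$

which is $O(\sqrt\varepsilon)$ for $u=\sqrt{\varepsilon/k}$. The other assertions follow from (3.1), after appending negatives in the absolute case. □

### 3.2. *A lower bound.*

Chernozhukov, Chetverikov, Kato and Koike (2026) obtain lower bounds of order $\varepsilon$ for Gaussian approximation of ordinary sums. Chernozhukov and Chetverikov (2026) find the corresponding threshold for self-normalized sums. The next result shows that retaining observations, in any number, cannot remove this error.

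THEOREM 3.3. *Fix $r>2$. Let $L=L_n$ satisfy $L/\log n\to\infty$ and $\varepsilon_L:=L^{3/2-1/r}n^{1/r-1/2}\le1$. There are laws with $p=\lceil e^L\rceil^2$ and $B^r=2$ such that, for all large $n$,*

$$\min_{0\le k\le n}d_{\rm K}(M,\widetilde M)\ge c\,\varepsilon_L .$$

PROOF. Put

$$\nu=\lceil e^L\rceil,\qquad\lambda=L/100,\qquad d=(n/L)^{1/r}/\sqrt n,\qquad\sigma^2=\frac{1-d^2\lambda}{n-\lambda}.$$

Then $\varepsilon_L=dL^{3/2}$, $L\le n^{1/3}$, $d^2L\to0$ and $\sigma\le n^{-1/2}=o(d)$. In particular, $L^{3/2}/\sqrt n=o(\varepsilon_L)$.

Index the columns by $(j,l)\in\{1,\ldots,\nu\}^2$. Declare each row *rare* independently with probability $\lambda/n$. Using independent uniform signs $\tau$, set $y_{i,jl}=d\tau_{ijl}$ in a rare row and $y_{i,jl}=\sigma\tau_{ij}$ otherwise. The entries of $X_i=\sqrt n\,y_i$ are centered, with unit variance and absolute $r$th moment at most two. With independent standard normals,

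$$Z_{jl}=\sqrt{1-d^2\lambda}\,G_j+d\sqrt\lambda\,G_{jl}.$$

Condition on the set of rare rows. Its size $N$ is at most $2\lambda$, except with probability $e^{-\lambda/3}=o(\varepsilon_L)$. The estimates below are uniform over such sets and over $k$. Choose $x$ with $\nu\overline\Phi(x)=1$. For large $n$, we have $\sqrt L\le x-d\lambda\le x\le2\sqrt L$.

Let $\zeta_j$ be the sum of the $\tau_{ij}$ over the ordinary rows, scaled to unit variance. Every column has $V_{jl}^2/n=\sigma^2(n-N)+d^2N\to1$. Hence

$$\max_j\zeta_j\le x\quad\Longrightarrow\quad M\le x+3d\lambda. \tag{3.4}$$

All columns retain the same rows, of which $N'=\min(k,N)$ are rare. They share the value $\widetilde Q\le2$, and

$$\widetilde U_{jl}=\frac{\beta\tilde\zeta_j+d\sqrt\lambda\,G_{jl}+d\sum'\tau_{ijl}}{(1+\widetilde Q)^{1/2}},\qquad \beta^2=1+\widetilde Q-d^2(\lambda+N').$$

Here $\sum'$ runs over the retained rare rows. The variables $\tilde\zeta_j$ combine $G_j$ with the other retained rows, and they are iid with unit variance.

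For each $(j,l)$, the event $\{G_{jl}\ge\sqrt L,\ \sum'\tau_{ijl}\ge0\}$ has probability at least $e^{-2L/3}$. Except with probability $\nu\exp(-e^{L/3})=o(\varepsilon_L)$, every $j$ has an $l$ for which it occurs. Also $\beta/(1+\widetilde Q)^{1/2}\ge1-3d^2\lambda$ and $d\sqrt{\lambda L/3}\ge5d\lambda$. Outside the exceptional event, it follows that

$$\max_j\tilde\zeta_j>x-d\lambda\quad\Longrightarrow\quad\widetilde M>x+4d\lambda-6d^2\lambda\sqrt L\ge x+3d\lambda. \tag{3.5}$$

By Feller (1943), a unit-variance sum of independent centered variables bounded by $b\to0$ has upper tail $\overline\Phi(t)\{1+O(b(1+t^3))\}$, uniformly for $0\le t\le b^{-1/3}$. An independent Gaussian summand is allowed, since it is a limit of sums of small signs. Apply this with $b=2/\sqrt n$. Since $\overline\Phi(x-d\lambda)\ge\overline\Phi(x)e^{d\lambda\sqrt L}$ and $d\lambda\sqrt L=\varepsilon_L/100$,

$$\nu\,\mathbb P(\zeta_1>x)=1+o(\varepsilon_L),\qquad\nu\,\mathbb P(\tilde\zeta_1>x-d\lambda)\ge1+\varepsilon_L/200.$$

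The derivative of $u\mapsto(1-u/\nu)^\nu$ is at most $-c$ on $[1/2,2]$. Therefore (3.4) and (3.5) give

$$\mathbb P(M\le x+3d\lambda)-\mathbb P(\widetilde M\le x+3d\lambda)\ge c\,\varepsilon_L.\qquad\square$$

With $k=\lceil\log(np)\rceil\sim2L$, we have $\varepsilon\asymp\varepsilon_L$. Thus (3.1) is sharp up to its logarithmic factor. The error stays away from zero when $\log p\asymp n^{(r-2)/(3r-2)}$, and repeating columns extends this failure to every larger dimension.

## 4. Exact calibration

### 4.1. *Two obstructions.*

A bootstrap is usually justified by showing that it estimates the law of the statistic. That is impossible here. The ordinary sign-flip test, which compares $M$ with its values after the rows are multiplied by independent signs, also fails. Both facts follow from variants of Wu's construction.

PROPOSITION 4.1. *Fix $r>2$. The following hold for laws satisfying (1.1) with $B$ bounded.*

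(i) *For $p=\lceil n^r\rceil$, there are two laws such that every estimator of $\mathbb P(M\le0)$ errs by more than $0.05$, with probability at least $e^{-2}/2-o(1)$, under one of them.*

(ii) *There are laws with $\log p=O((\log n)^3)$ under which the ordinary sign-flip test rejects at every fixed level with probability tending to one.*

PROOF. Let $X_{ij}$ be $G_i+n(b_{ij}-\pi)$ scaled to unit variance. Here the $G_i$ are iid standard normal and independent of the Bernoulli$(\pi)$ variables $b_{ij}$. Call $b_{ij}=1$ a spike. The $r$th moments are bounded if $n^r\pi=O(1)$.

(i) For $\lambda\in\{1,2\}$, give each row one spike, in a uniformly chosen column, with probability $\lambda/n$. Thus $\pi=\lambda/(np)$. With probability tending to $e^{-\lambda}$ there is no spike. All columns then coincide, and their common law is within $O(n^{3/2-r})$ of $N(0,I_n)$ in total variation. The two sample laws therefore overlap in mass at least $e^{-2}-o(1)$.

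If there is a spike, then $M>0$ with probability tending to one. Hence $\mathbb P(M\le0)\to e^{-\lambda}/2$. The two limits differ by more than $0.1$, so the two error probabilities sum to at least the overlap.

(ii) Take the $b_{ij}$ independent, with $\pi=\exp\{-(\log n)^2\}$, $\ell=\lfloor\log n\rfloor$ and $p=\lceil\ell\cdot\ell!\,(n\pi)^{-\ell}\rceil$. The expected number of columns with $\ell$ spikes is asymptotic to $\ell$, and the expected number with more tends to zero. The largest count is therefore $\ell$ with probability tending to one. With probability $1-O(\ell2^{-\ell})$, no column with $\ell$ spikes receives positive signs at all of them.

Expand the denominator as in Wu (2026, (2.11)–(2.12)). Uniformly over columns with $1\le l\le\ell$ spikes, the flipped statistic equals the sum of the signs at those spikes divided by $\sqrt l$, plus $O_{\mathbb P}(n^{-1/2})$. Columns without spikes share a value that is $O_{\mathbb P}(1)$. The same holds for the observed statistic, with all signs positive. Thus $M=\sqrt\ell+O_{\mathbb P}(n^{-1/2})$, while the flipped maximum is at most $\sqrt{\ell-1}+O_{\mathbb P}(n^{-1/2})$. The probability that it reaches $M$ tends to zero, and this probability is the expected $p$-value. □

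### 4.2. *Sign flips with retained extremes.*

Formula (1.2) suggests keeping the extremes fixed and resampling only the Gaussian part. Cavaliere and Georgiev (2020) develop the general principle that a bootstrap can be valid by approximating a conditional law. Here the extremes must be retained entry by entry, since every row may contain one.

Suppose we observe $Y_{ij}=\mu_j+\sigma_jX_{ij}$, with $\mu_j$ and $\sigma_j>0$ unknown. Put $k=\lceil\log(np)\rceil$. Let $\hat\mu_j$ be the median of the means of column $j$ over $k$ disjoint blocks of $\lfloor n/k\rfloor$ rows, using the midpoint when $k$ is even. Set $\hat Y_{ij}=Y_{ij}-\hat\mu_j$, and let $\hat I_j$ index the $k$ largest $|\hat Y_{ij}|$. With independent uniform signs $\tau_1,\ldots,\tau_n$, define

$$U_j^*=\frac{\sum_{i\in\hat I_j}\hat Y_{ij}+\sum_{i\notin\hat I_j}\tau_i\hat Y_{ij}}{\big(\sum_i\hat Y_{ij}^2\big)^{1/2}}. \tag{4.1}$$

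Let $\hat c_\alpha$ and $\hat c_\alpha^{\rm abs}$ be the $(1-\alpha)$-quantiles of $M^*=\max_jU^*_j$ and $\max_j|U_j^*|$, given the data.

THEOREM 4.2. *Assume (1.1) and $\varepsilon\to0$. For every fixed $\alpha\in(0,1)$,*

$$\mathbb P(M\le\hat c_\alpha)\to1-\alpha,\qquad\mathbb P(M^{\rm abs}\le\hat c^{\rm abs}_\alpha)\to1-\alpha. \tag{4.2}$$

*Consequently, the sample means $\bar Y_j$ and sample standard deviations $\hat\sigma_j$ satisfy*

$$\boxed{\ \mathbb P\Big(|\bar Y_j-\mu_j|\le f_n(\hat c_\alpha^{\rm abs})\,\hat\sigma_j/\sqrt n\ \text{ for all }j\le p\Big)\longrightarrow1-\alpha.\ } \tag{4.3}$$

*If in addition $d_{\rm K}(M,H)\to0$, then $\mathbb P(H\le\hat c_\alpha\mid\text{data})\to_{\mathbb P}1-\alpha$, and likewise for absolute maxima.*

The last assertion says that the procedure recovers the Gaussian critical value whenever Gaussian approximation holds.

PROOF. By equivariance, take $\mu_j=0$ and $\sigma_j=1$. The argument uses only $\log n\le k$ and $\log p\le2k$, so the absolute case follows by appending negatives.

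As in Hoeffding (1952), we study independent replicates jointly. Fix $m\ge1$. Take independent sign sequences $\tau^1,\ldots,\tau^m$, with corresponding maxima $M^1,\ldots,M^m$ from (4.1). Put $\tau_i^0=1$ and $M^0=M$. The stacked rows $(\tau_i^bX_i)_{0\le b\le m}$ satisfy (1.1) and, for large $n$, (2.1). Their covariance is block diagonal with blocks $R$. Let $(W^0,\ldots,W^m)$ be their bulk sum, and write $\Psi=\max_j\Psi_j$.

*Step 1: Reduction to the bulk.* We show that, with probability tending to one,

$$M^b=\Psi(W^b+\rho^b),\qquad\|\rho^b\|_\infty\le C\delta k,\qquad0\le b\le m. \tag{4.4}$$

For $b=0$ this is Lemma 2.2. By Chebyshev's inequality, each block mean exceeds $C\sqrt{k/n}$ in absolute value with probability at most $2/C^2$. The median does so with probability at most $(8/C^2)^{k/2}$. For large $C$, we may therefore assume that $d_j=\hat\mu_j/\sqrt n$ satisfies $|d_j|\le C\sqrt k/n\le\delta$ for all $j$. We may also assume (2.7) for the stacked rows, and $|\sum_i\tau_i^b|\le\sqrt{nk}$ for $b\ge1$.

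If a row marks $j$ but is absent from $\hat I_j$, then $\hat I_j$ contains an unmarked row. The absent row must then have $|y_{ij}|\le\delta+2|d_j|$. Thus $\hat I_j$ and the set of rows marking $j$ differ in at most $2k$ rows, each with $|y_{ij}|\le3\delta$.

After division by $\sqrt n$, the numerator in (4.1) is therefore

$$W_j^b+J_j-d_j\sum_i\tau_i^b+O(\delta k)=W_j^b+J_j+O(\delta k).$$

The denominator, divided by $\sqrt n$, is within $\sqrt n|d_j|=O(\delta\sqrt k)$ of $V_j/\sqrt n$. Now (2.8) gives (4.4).

*Step 2: Conditional ranks.* Let $F(x)=\mathbb P(\Psi(Z)\le x\mid\text{data})$, a continuous random distribution function. We claim that

$$(F(M^0),\ldots,F(M^m))\Rightarrow\text{the uniform law on }[0,1]^{m+1}. \tag{4.5}$$

Fix nonnegative integers $a_0,\ldots,a_m$, not all zero, and discard the blocks with $a_b=0$. Take further independent $N(0,R)$ vectors $Z^b$ and $Z^{b,l}$. Put $\theta_b=\min_{l\le a_b}\Psi(Z^{b,l})$. Then

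$$\mathbb E\prod_b\{1-F(M^b)\}^{a_b}=\mathbb P(M^b\le\theta_b\text{ for all }b). \tag{4.6}$$

Define $\Gamma(w)=\max_{b,j}(w_j^b+J_j-\theta_b\omega_j)$. By (4.4), the probability in (4.6) lies between the two values $\mathbb P(\Gamma((W^b)_b)\le\pm C\delta k)$, up to $o(1)$.

Condition on the $Z^{b,l}$. For fixed $z$, setting $\eta_i$ to zero changes $\Psi(z)$ only if row $i$ marks the first maximizer before or after this change. At most $K$ rows mark the former. The latter is independent of row $i$. Hence $\theta=(\theta_b)_b$ has

$$\kappa\le(\mathbb EK+nq)\sum_ba_b=O(k).$$

Apply Lemma 2.3 to the stacked bulk, paired with the unflipped $\eta_i$ in every block. These pairs satisfy (2.5). Using ramps of width $h=\sqrt{\varepsilon/k}$, we replace the bulk by an independent copy at cost $O(\delta k/h)=O(\sqrt\varepsilon)$. Lemma 2.1, applied conditionally, then replaces that copy by $(Z^b)_b$. Inequality (2.3) removes the shifts $h+C\delta k$ at cost $O(\sqrt\varepsilon)$. Therefore (4.6) equals

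$$\mathbb P(\Psi(Z^b)\le\theta_b\text{ for all }b)+o(1)=\prod_b\frac1{a_b+1}+o(1).$$

The last equality holds because all $\Psi(Z^b)$ and $\Psi(Z^{b,l})$ are iid and continuous given the data. Convergence of these moments proves (4.5).

*Step 3: Coverage.* Let $F^*$ be the conditional distribution function of $M^*$. Since $F$ is nondecreasing, (4.5) gives

$$\mathbb EF^*(M)^m=\mathbb P\Big(\max_{b\ge1}M^b\le M^0\Big)\to\frac1{m+1},$$

and the same limit for $\mathbb EF^*(M-)^m$. As $m$ is arbitrary, both $F^*(M)$ and $F^*(M-)$ are asymptotically uniform. The inclusions

$$\{F^*(M)<1-\alpha\}\subset\{M\le\hat c_\alpha\}\subset\{F^*(M-)\le1-\alpha\}$$

prove (4.2). The Cauchy–Schwarz and Hoeffding inequalities give $\hat c_\alpha^{\rm abs}\le\sqrt k+\sqrt{2\log(2p/\alpha)}<\sqrt n$ for large $n$. The event in (4.3) is then exactly $\{M^{\rm abs}\le\hat c_\alpha^{\rm abs}\}$.

Finally, (4.5) shows that the first two moments of $\mathbb P(F(M^*)\le u\mid\text{data})$ tend to $u$ and $u^2$, for every $u\in(0,1)$. Hence $F(\hat c_\alpha)\to_{\mathbb P}1-\alpha$. Suppose $d_{\rm K}(M,H)\to0$, and let $x_u$ be the $u$-quantile of $H$. By Corollary 3.2, Lemma 2.2 and (2.3), the events $\{H\le x_u\}$ and $\{\Psi(Z)\le x_u\}$ differ by an event of vanishing probability. Thus $F(x_u)\to_{\mathbb P}u$. For $u<1-\alpha<u'$, it follows that $x_u<\hat c_\alpha<x_{u'}$ with probability tending to one. This proves the last assertion. □

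## 5. Implications and scope

In the range $\log p=o(n^{(r-2)/(3r-2)})$, a few large observations per column are the only obstruction to Gaussian approximation. For rectangle probabilities, their effect is captured by (1.2), however they depend on one another and on the rest of the sample. By Corollary 3.2, ignoring them can make a Gaussian critical value asymptotically too small, but never too large.

If the envelope satisfies $\mathbb E\max_j|X_{1j}|^r\le B^r$, Hölder's inequality gives $\max_j|\widetilde J_j|=O_{\mathbb P}(\delta k)$ and $\max_j\widetilde Q_j=O_{\mathbb P}(\delta^2k)$. The retained terms are then negligible, and (3.1) yields Gaussian approximation in the sharp range of Chernozhukov and Chetverikov (2026). Dropping the envelope condition therefore changes the approximating law but not the admissible dimension.

Three limitations remain. Theorem 3.3 leaves open whether the logarithm in (3.1) is necessary. It concerns approximations of the form (1.2), and does not exclude other calibrations in higher dimension. Theorem 4.2 treats fixed levels $\alpha$; we do not claim relative accuracy of the resampling method as $\alpha\to0$.

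## REFERENCES

CAVALIERE, G. AND GEORGIEV, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88**, 2547–2574.

CHANG, W., TAKATSU, K., URBAN, K. AND KUCHIBHOTLA, A. K. (2025). The Berry–Esseen bound for high-dimensional self-normalized sums. arXiv:2501.08979.

CHERNOZHUKOV, V. AND CHETVERIKOV, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

CHERNOZHUKOV, V., CHETVERIKOV, D. AND KATO, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. AND KOIKE, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, revision of 12 December 2026.

CLARKSON, K. L. AND SHOR, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

CSÖRGŐ, S., HAEUSLER, E. AND MASON, D. M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. *Adv. in Appl. Math.* **9**, 259–333.

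DENG, H. AND ZHANG, C.-H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* **48**, 3643–3671.

FELLER, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54**, 361–372.

GÄRTNER, B. AND WELZL, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25**, 569–590.

HALL, P. AND WANG, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. *Ann. Probab.* **32**, 1419–1437.

HOEFFDING, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169–192.

LIU, M. AND LOPES, M. E. (2024). Robust max statistics for high-dimensional inference. arXiv:2409.16683.

QIU, J., CHEN, S. X. AND SHAO, Q.-M. (2025). Self-normalized Cramér type moderate deviation theorem for Gaussian approximation. *Ann. Statist.* **53**, 1319–1346.

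RESENDE, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. Preprint.

SU, Z.-Y. AND ZHAO, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

WU, W. B. (2026). A counterexample to Gaussian approximation for maxima of self-normalized sums. Preprint.
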